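# Sharp Worst-Case Bounds for the Regularized Explicit Exchange Method for Semi-Infinite Programs with Conic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The regularized explicit exchange method of Okuno, Hayashi and Fukushima solves a semi-infinite conic program by adding violated conic constraints and deleting those with zero multipliers. We determine how many subproblems it needs in the worst case, for a linear objective function, bounded data and a uniform Slater condition.

Let the regularization parameter $\varepsilon$ and the feasibility tolerance $\gamma$ decrease geometrically. For every cone other than a half-space and every number $n\ge2$ of variables, the worst case is $\Theta(1/(\varepsilon\gamma))$ if a most violated constraint is added, and $\Theta(1/(\varepsilon\gamma)+1/\gamma^2)$ if any constraint violated by more than $\gamma$ may be added. No other nonincreasing choice of parameters avoids the first lower bound. In contrast, for $n=2$ the most violated rule needs only polylogarithmically many subproblems once the cone is replaced by its linear inequalities. For $n=2$ and this rule, we also show that delaying deletion by $M$ iterations changes the worst case of an inner loop to $\Theta((M+2)4^{-M}/(\varepsilon\gamma))$, up to an additive term $O((M+2)^3\log(1/\gamma))$.

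## 1 Introduction

We study the cost of solving the semi-infinite conic program (SICP)

$$\text{Minimize } f(x)\quad\text{subject to}\quad A(t)^\top x-b(t)\in C\ \text{ for all } t\in T. \tag{1.1}$$

Here $f:\mathbb R^n\to\mathbb R$ is convex and continuously differentiable, $T$ is compact, $A$ and $b$ are continuous, and $C\ne\mathbb R^m$ is a closed convex cone with nonempty interior. We assume that a solution $x^*$ exists.

Okuno, Hayashi and Fukushima [11] proposed a method whose $k$-th outer iteration adds $\frac12\varepsilon_k\|x\|^2$ to $f$ and exchanges conic constraints until the violation is at most $\gamma_k$. Under the Slater condition, they proved that each outer iteration is finite. They also proved that the iterates are bounded and accumulate at solutions if $\gamma_k=O(\varepsilon_k)$, and converge to the least norm solution if $\gamma_k=o(\varepsilon_k)$. They gave no bound on the number of exchanges. They recommended keeping the cone rather than rewriting it as a family of linear inequalities, which we call *scalarization*. Experiments with a related method also favor curved cuts over linear ones [9].

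Upper bounds are known for linear constraints, where exchange methods are dual to fully corrective Frank–Wolfe methods [2, 3]. The closest result is due to Oustry and Cerulli [12, Theorems 5 and 6]. For a strongly convex objective and approximately most violated constraints, they obtain an $O(1/r)$ rate after $r$ iterations, with immediate or delayed deletion.

The lower bounds known to us concern other settings. Those in [1, 4] treat the plain Frank–Wolfe method, which does not reoptimize over stored constraints. The bound in [6] needs a dimension that grows with the number of iterations. The example for Kelley's method in [10, Section 3.3] shows exponential dependence on the dimension. None of these prevents the method of [11] from being fast when $n$ is small.

We prove three results, for problems with a linear objective, bounded data and a uniform Slater condition.

1. For geometric parameter sequences, we find the exact order of the worst case for every $n\ge2$ and every cone other than a half-space (Corollary 3.5). This includes second-order and semidefinite cones. For the most violated rule, the lower bound holds for all nonincreasing parameter sequences and does not rely on ties (Theorem 3.3).
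2. For $n=2$ and the most violated rule, the first $k$ outer iterations can need exponentially many subproblems in $k$, whereas after scalarization they need only $O(k^4)$ (Corollary 4.3).
3. For $n=2$ and the same rule, we find the exact effect of delaying deletion by $M$ iterations, as in the age-based rules of [8, 12] (Theorems 3.3 and 4.1).

As usual for worst-case bounds, the hard problem depends on the target accuracy. It also depends on the parameter sequences.

Two tools are borrowed. The half-space tangent to a level set at the current iterate is the aggregate cut of Haugazeau [5] and Kiwiel [7]; we place it inside a conic constraint to force deletions. The inequality (3.2) between successive values and slopes comes from Radzik's analysis of Newton's method [13].

Section 2 states the algorithm and gives upper bounds valid in every dimension. Section 3 constructs the hard problems. Section 4 proves the sharper upper bounds for two variables, and Section 5 contains final remarks. The symbol $\|\cdot\|$ denotes the Euclidean norm, and logarithms have base 2.

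## 2 The method and its upper bounds

### 2.1 Algorithm

Fix $e\in\operatorname{int}C$ and define

$$\lambda(w):=\min\{\gamma\in\mathbb R\mid w+\gamma e\in C\},\qquad g_t(x):=\lambda(A(t)^\top x-b(t)),\qquad g(x):=\max_{t\in T}g_t(x).$$

The function $\lambda$ is finite and sublinear, and $\lambda(w+\gamma e)=\lambda(w)-\gamma$. We have $C=\{\lambda\le0\}$ and $\operatorname{int}C=\{\lambda<0\}$. Moreover, $\lambda$ is linear exactly when $C$ is a half-space.

Let $f_\varepsilon(x):=f(x)+\frac12\varepsilon\|x\|^2$. For $E\subseteq T$, let $\mathrm{CP}(\varepsilon,E)$ be the problem of minimizing $f_\varepsilon$ subject to the conic constraints indexed by $E$.

**Algorithm 1**

**Step 0.** Choose positive sequences $\varepsilon_k\to0$ and $\gamma_k\to0$, a finite set $T^0\subseteq T$, and an integer $M\ge0$. Set $k:=0$.

**Step 1** (inner loop).

- **Step 1-0.** Set $r:=0$ and $E^0:=T^k$. Let $v^0$ solve $\mathrm{CP}(\varepsilon_k,E^0)$.
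- **Step 1-1.** If $g(v^r)\le\gamma_k$, set $x^{k+1}:=v^r$ and $T^{k+1}:=E^r$, and go to Step 2. Otherwise choose $t_r\in T$ with $g_{t_r}(v^r)>\gamma_k$.
- **Step 1-2.** Solve $\mathrm{CP}(\varepsilon_k,E^r\cup\{t_r\})$ to obtain $v^{r+1}$ and Lagrange multipliers.
- **Step 1-3.** Form $E^{r+1}$ from $E^r\cup\{t_r\}$ by deleting each index whose multiplier has now been zero in $M+1$ consecutive executions of Step 1-2. Increase $r$ by one and go to Step 1-1.

**Step 2.** Increase $k$ by one and go to Step 1.

For $M=0$, this is Algorithm 2 of [11]. The *most violated rule* chooses $t_r$ with $g_{t_r}(v^r)=g(v^r)$. We call an execution of Step 1-2 a *step*, and we put $K:=M+2$.

### 2.2 Bounds valid in every dimension

**Assumption A.** i) Every $g_t$ is $L$-Lipschitz. ii) There are $\hat x$ and $\sigma>0$ with $g(\hat x)\le-\sigma$.

Consider an inner loop with parameters $\varepsilon,\gamma$. Let $V$ be the optimal value of $\mathrm{CP}(\varepsilon,T)$, and write

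$$\Delta_r:=V-f_\varepsilon(v^r)\ge0,\qquad h_r:=g_{t_r}(v^r),\qquad d_r:=\|v^{r+1}-v^r\|.$$

Let $D>0$ be an upper bound on $f_\varepsilon(\hat x)-f_\varepsilon(v^0)$, and put $\kappa:=D/\sigma$.

Only indices with zero multipliers are deleted, so $v^r$ solves $\mathrm{CP}(\varepsilon,E^r)$. The point $v^{r+1}$ is feasible for that problem and satisfies the constraint $t_r$. Hence

$$\Delta_r-\Delta_{r+1}\ge\tfrac12\varepsilon d_r^2,\qquad d_r\ge h_r/L. \tag{2.1}$$

The multiplier of $t_r$ at $v^{r+1}$ is nonzero, since otherwise $v^{r+1}=v^r$. Thus $t_r$ belongs to the next $K$ subproblems of the loop, and

$$g_{t_r}(v^j)\le0\qquad(r<j\le r+K). \tag{2.2}$$

The next proposition quantifies the argument of [11, Section 3]. Its second bound is the conic counterpart of the rate in [12].

**Proposition 2.1.** *Under Assumption A, an inner loop has at most $2L^2\Delta_0/(\varepsilon\gamma^2)$ steps. With the most violated rule, it has at most $12\kappa L^2/(\varepsilon\gamma)$ steps.*

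*Proof.* The first bound follows from (2.1) and $h_r>\gamma$.

With the most violated rule, the point $(\sigma v^r+h_r\hat x)/(\sigma+h_r)$ is feasible for (1.1). Convexity of $f_\varepsilon$ then gives $\Delta_r\le\kappa h_r$.

We divide the steps into *phases*. Phase $0$ consists of the steps with $\Delta_r\le\kappa\gamma$ and has *scale* $h=\gamma$. Phase $i\ge1$ consists of the steps with $2^{i-1}\kappa\gamma<\Delta_r\le2^i\kappa\gamma$ and has scale $h=2^{i-1}\gamma$. Each phase consists of consecutive steps, and

$$\text{in a phase of scale } h,\ \text{ every } h_r\ge h\ \text{ and } \Delta_r \text{ decreases by at most } 2\kappa h \text{ in total}. \tag{2.3}$$

By (2.1), such a phase has at most $4\kappa L^2/(\varepsilon h)$ steps. The sum of $1/h$ over all phases is at most $3/\gamma$, which proves the second bound. □

Since $\Delta_0\le\kappa\sigma$, there are at most $2+\max\{0,\log(\sigma/\gamma)\}$ nonempty phases.

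**Theorem 2.2.** *Let Assumption A hold. Suppose that, for some $\rho\ge1$ and all $k\ge1$, we have $\varepsilon_k\le\varepsilon_{k-1}\le\min\{1,\rho\varepsilon_k\}$ and $\gamma_k\le\gamma_{k-1}\le\min\{1,\rho\gamma_k\}$. Then outer iteration $k\ge1$ has $O(1/(\varepsilon_k\gamma_k)+1/\gamma_k^2)$ steps. With the most violated rule, it has $O(1/(\varepsilon_k\gamma_k))$ steps. The constants depend only on $L,\sigma,\rho$ and on upper bounds for $\|\hat x\|$, $\|x^*\|$ and $f(\hat x)-f(x^*)$.*

*Proof.* Put $\kappa_0:=(f(\hat x)-f(x^*))/\sigma$. Since $g(x^k)\le\gamma_{k-1}$, the point $(\sigma x^k+\gamma_{k-1}\hat x)/(\sigma+\gamma_{k-1})$ is feasible. This gives $f(x^k)\ge f(x^*)-\kappa_0\gamma_{k-1}$.

The point $x^k$ solves $\mathrm{CP}(\varepsilon_{k-1},T^k)$, and both $x^*$ and $v^0$ are feasible for this problem. Comparison with $x^*$ gives

$$\varepsilon_{k-1}\|x^k\|^2\le\varepsilon_{k-1}\|x^*\|^2+2\kappa_0\gamma_{k-1}.$$

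The inequality $\nabla f_{\varepsilon_{k-1}}(x^k)^\top(v^0-x^k)\ge0$ and convexity give $f(v^0)\ge f(x^k)-\varepsilon_{k-1}(x^k)^\top v^0$. Therefore

$$f_{\varepsilon_k}(v^0)\ge f(x^k)-\frac{\varepsilon_{k-1}^2}{2\varepsilon_k}\|x^k\|^2\ge f(x^*)-O(\varepsilon_k+\gamma_k). \tag{2.4}$$

As $V\le f(x^*)+\frac12\varepsilon_k\|x^*\|^2$, we obtain $\Delta_0=O(\varepsilon_k+\gamma_k)$ and may take $D=O(1)$. Proposition 2.1 completes the proof. □

## 3 Lower bounds

Throughout this section, $C$ is not a half-space.

### 3.1 Realization of prescribed iterates

Each constraint that we build has two facets. One is a deep cut, which makes the index violated but is slack at the next iterate. The other is tangent to a level set of the objective at the next iterate. It carries the whole multiplier, so the earlier constraints become inactive.

**Lemma 3.1.** *Let $\eta>0$, and let $v^0,\dots,v^N$ be points with $\nabla f_\eta(v^r)\ne0$. Let $\tau_r$ be a positive multiple of $x\mapsto-\nabla f_\eta(v^r)^\top(x-v^r)$. Let $\ell_{-1},\dots,\ell_{N-1}$ be affine functions, and put $G_r:=\max\{\ell_r,\tau_{r+1}\}$. Suppose that, for $-1\le r<N$,*

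$$\ell_r(v^{r+1})\le0,\qquad G_r(v^j)<0\quad(r+2\le j\le\min\{r+K,N\}). \tag{3.1}$$

*Then there are piecewise linear $A,b$ on $T=[0,1]$ and indices $t_{-1}<\dots<t_{N-1}$ with the following properties.*

i) *We have $g_{t_r}=G_r$ and $g=\max_rG_r$. A common Lipschitz constant of the $\ell_r$ and $\tau_r$ is also one of every $g_t$.*

ii) *Let Assumption A hold. Consider an inner loop with regularization parameter $\eta$, initial set $\{t_{-1}\}$, and tolerance less than $\ell_r(v^r)$ for $0\le r<N$. Then $t_0,\dots,t_{N-1}$ are admissible choices, and they generate $v^0,\dots,v^N$.*

iii) *If $G_i(v^r)<G_r(v^r)$ for all $i\ne r$, then $t_r$ is the only most violated index at $v^r$.*

*Proof.* Since $\lambda$ is sublinear but not linear, some $w$ satisfies $\lambda(w)+\lambda(-w)>0$. After adding a multiple of $e$ to $w$ and rescaling, we may assume $\lambda(w)=\lambda(-w)=1$. Then

$$\lambda\Big(\frac{\ell-\tau}{2}\,w-\frac{\ell+\tau}{2}\,e\Big)=\max\{\ell,\tau\}\qquad(\ell,\tau\in\mathbb R).$$

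Put $t_r:=(r+1)/N$. Define $A(t_r)^\top x-b(t_r)$ as the argument of $\lambda$ above, with $\ell=\ell_r(x)$ and $\tau=\tau_{r+1}(x)$, and interpolate linearly in $t$. For $t=(1-\theta)t_r+\theta t_{r+1}$ with $0\le\theta\le1$,

$$g_t=\max\{(1-\theta)\ell_r+\theta\ell_{r+1},\ (1-\theta)\tau_{r+1}+\theta\tau_{r+2}\}\le(1-\theta)G_r+\theta G_{r+1}.$$

This proves i) and iii).

For ii), we show by induction that the subproblem defining $v^j$ contains $t_{j-1}$ and otherwise only indices $t_r$ with $j-K\le r\le j-2$. This is true for $j=0$. If it is true for $j$, then the prescribed point $v^j$ is feasible for that subproblem by (3.1). It minimizes $f_\eta$ over the half-space $\{\tau_j\le0\}$, which contains the feasible region, so it is the solution.

The constraints other than $t_{j-1}$ take values in $\operatorname{int}C$ at $v^j$, so their multipliers vanish. Thus each $t_r$ has zero multiplier at $v^{r+2},\dots,v^{r+K}$, and it is deleted before $v^{r+K+1}$ is computed. Finally, $t_j$ is admissible because $g_{t_j}(v^j)\ge\ell_j(v^j)$. □

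### 3.2 The most violated rule

To remove all cuts on one side of the solution, the method must make $K$ consecutive steps on the other side. The following lemma provides such steps over a distance of the least possible order.

**Lemma 3.2.** *For $K\ge2$ and $H>0$, there are numbers*

$$2H>u_1>\dots>u_K=H/2>u_{K+1}=0,\qquad 1=\alpha_1>\dots>\alpha_K=2^{-K}$$

*such that the functions $F_i(u):=\alpha_i(u-u_{i+1})$ satisfy $F_j(u_i)\le F_i(u_i)$ and $F_i(u_i)\ge2^{-K-1}H$ for all $1\le i,j\le K$.*

*Proof.* Let $\omega_i:=\min\{i+1,K+1-i\}$ for $0\le i\le K$. Put $u_{K+1}:=0$ and

$$\alpha_i:=2^{-i}\omega_i,\qquad u_i-u_{i+1}:=\frac{H}{\omega_{i-1}\omega_i}.$$

By telescoping, $u_1/H$ equals $2-2/(K/2+1)$ for even $K$, and $2-2/J+1/J^2$ with $J=(K+1)/2$ for odd $K$. Hence $u_1<2H$.

We have $F_i(u_i)=2^{-i}H/\omega_{i-1}$. Since $\omega$ is concave,

$$\frac{F_{i+1}(u_{i+1})}{F_i(u_i)}+\frac{\alpha_{i+1}}{\alpha_i}=\frac{\omega_{i-1}+\omega_{i+1}}{2\omega_i}\le1. \tag{3.2}$$

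Thus $\alpha_i$ and $F_i(u_i)$ both decrease in $i$, and $F_K(u_K)=2^{-K-1}H$.

Inequality (3.2) also says that $F_{i+1}(u_i)\le F_i(u_i)$. Hence $F_{i+1}\le F_i$ on $[u_i,\infty)$, which gives $F_j(u_i)\le F_i(u_i)$ for $j>i$. For $j<i$, we have $F_j(u_i)\le0$. □

**Theorem 3.3.** *Let $\{\varepsilon_k\}$ and $\{\gamma_k\}$ be nonincreasing. Fix $k$ such that $\varepsilon:=\varepsilon_k\le1/4$, $\gamma:=\gamma_k\le1/4$ and $4^M\varepsilon\gamma\le2^{-19}$. Then there are an SICP with $n=2$, $T=[0,1]$ and $f(u,z)=z$, and a singleton $T^0$, for which every run with the most violated rule makes at least*

$$2^{-20}\,\frac{(M+2)\,4^{-M}}{\varepsilon\gamma}$$

*steps in one of the outer iterations $0,\dots,k$. Assumption A holds with $L=2$, $\sigma=1/2$ and $\hat x=(0,1)$, and $\|x^*\|\le2^{M+8}\gamma$.*

*Proof.* Apply Lemma 3.2 with $H:=2^{K+4}\gamma$. Then $F_i(u_i)\ge8\gamma$ and $\varepsilon H^2\le\gamma/128$. In particular, $\varepsilon H\le1/45$. Define

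$$\psi(z):=-z+\tfrac12z^2,\qquad \Phi(u,z):=\max_iF_i(|u|)+\psi(z).$$

For $0\le u\le H/2$, we have $\Phi(u,z)=2^{-K}u+\psi(z)$.

*The initial constraint.* Choose $s\in(0,1)$ with $s/(1+s^2)=\varepsilon H/8$, so that $s\le\varepsilon H/4$. The initial constraint will be $z+su\ge0$. For $\eta\ge\varepsilon$, the minimizer of $f_\eta$ on this half-plane is

$$p(\eta)=\frac{\varepsilon H}{8\eta}\,(1,-s).$$

Its second coordinate lies in $[-\gamma/4096,0)$. Therefore

$$2\gamma\varepsilon/\eta<\Phi(p(\eta))\le2\gamma\varepsilon/\eta+\gamma/100.$$

Let $k'$ be the first index with $\Phi(p(\varepsilon_{k'}))>\gamma_{k'}$, and set $\eta:=\varepsilon_{k'}$. The last display gives $k'\le k$, $\eta<3\varepsilon$ and $\gamma\le\gamma_{k'}<3\gamma$.

*The iterates.* Let $Q:=\lfloor\gamma/(128\varepsilon H^2)\rfloor\ge1$ and $N:=KQ$. Then $N\ge2^{-20}K4^{-M}/(\varepsilon\gamma)$.

We define $v^r=(a_r,z_r)$ for $0\le r\le N$. Put $v^0:=p(\eta)$. Let $a_1,a_2,\dots$ run periodically through

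$$-u_1,\dots,-u_K,\ u_1,\dots,u_K,$$

and set $z_{r+1}:=z_r+4\eta H|a_{r+1}-a_r|$.

The heights $z_r$ increase strictly, and $z_1>0$ because $z_0=-sa_0$ and $s<4\eta H$. Each group of $K$ steps covers a horizontal distance of at most $2u_1<4H$. Hence $z_N\le16\eta H^2Q\le3\gamma/8$.

*The tangent facets.* Let

$$\tau_r(u,z):=-(z-z_r)-s_r(u-a_r),\qquad s_r:=\frac{\eta a_r}{1+\eta z_r}. \tag{3.3}$$

These functions have the form required in Lemma 3.1, and $\tau_0(u,z)=-z-su$. We have $|s_r|\le3\eta H<1$. Since $z_j-z_r=4\eta H\sum_{i=r}^{j-1}|a_{i+1}-a_i|$, it follows that

$$\tau_r(v^j)<0\qquad(j>r). \tag{3.4}$$

Moreover, if $|u|\le2H$ and $z\ge-\gamma/100$, then

$$\tau_r(u,z)\le\tfrac38\gamma+\tfrac1{100}\gamma+12\eta H^2<\gamma. \tag{3.5}$$

This region contains the origin, all $v^j$, and all $p(\varepsilon_i)$ with $i\le k$.

*The deep cuts.* Put $\ell_{-1}:=\tau_0$. If $r\ge1$ and $a_r=\pm u_i$, put

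$$\ell_r(u,z):=F_i(\pm u)+\psi(z_r)+\psi'(z_r)(z-z_r).$$

For $r=0$, use the same formula with $F_K(u)$. For $r\ge0$, Lemma 3.2 and the strict convexity of $\psi$ give

$$\ell_r\le\Phi,\qquad \ell_r(v^r)=\Phi(v^r),\qquad \ell_r(v^j)<\Phi(v^j)\quad(j\ne r). \tag{3.6}$$

Suppose $a_r=u_i$. The next $K$ abscissas are $u_{i+1},\dots,u_K,-u_1,\dots,-u_i$, and $F_i\le0$ at all of them. The case $a_r=-u_i$ is symmetric. For $r=0$, the next $K$ abscissas are negative, and $F_K\le0$ there. In all cases,

$$\ell_r(v^j)\le\psi(z_j)<0\qquad(r<j\le\min\{r+K,N\}).$$

Together with (3.4), this proves (3.1). Take the SICP given by Lemma 3.1, and let $T^0:=\{t_{-1}\}$.

*The assumptions.* All $\ell_r$ and $\tau_r$ are 2-Lipschitz. By (3.5) and (3.6), we have $g(0,1)\le-1/2$ and $g(0,\gamma)\le0$. On the feasible points with $z\le\gamma$, the constraints $\ell_0,\ell_1,\tau_0\le0$ give $-2H\le u\le H/8$ and $z\ge-\gamma$. Hence a solution exists, and $\|x^*\|\le3H\le2^{M+8}\gamma$.

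*The run.* For $i<k'$, (3.5) and (3.6) give

$$g(p(\varepsilon_i))\le\max\{\Phi(p(\varepsilon_i)),\gamma\}\le\gamma_i.$$

These outer iterations therefore stop at once and leave $T^0$ unchanged.

In outer iteration $k'$, we have $\Phi(v^0)>\gamma_{k'}$ by the choice of $k'$. For $r\ge1$, we have $\Phi(v^r)\ge8\gamma-z_N>\gamma_{k'}$. By (3.5), (3.6) and Lemma 3.1 iii), $t_r$ is the only most violated index at $v^r$. By Lemma 3.1 ii), this inner loop makes at least $N$ steps. □

### 3.3 Arbitrary violated indices

We next show that the term $1/\gamma_k^2$ in Theorem 2.2 is also necessary. It arises when a decrease of $\varepsilon_k$ moves the solution of the relaxed problem.

**Theorem 3.4.** *Let $M=0$, $\rho>1$ and $\delta:=\min\{\rho-1,1\}/2$. Fix $k$ such that $\varepsilon:=\varepsilon_k\le1/4$, $\gamma:=\gamma_k\le\delta/80$, and $\rho\varepsilon\le\varepsilon_i\le1$ for all $i<k$. Then there are an SICP with $n=2$, $T=[0,1]$ and a linear objective, a singleton $T^0$, and admissible choices in Step 1-1 for which outer iteration $k$ makes at least $\delta^2/(5000\gamma^2)$ steps. Assumption A holds with $L=2$ and $\sigma=1$, and $\|\hat x\|,\|x^*\|\le3$.*

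*Proof.* Write $x=(1+u,z)$, and let $f(x):=x_2-\varepsilon x_1$. We use the coordinates $(u,z)$. Up to a constant,

$$f_\eta=z+\tfrac12\eta(u^2+z^2)+(\eta-\varepsilon)u.$$

Put $s:=\delta\varepsilon$ and $a:=\delta/(1+s^2)\in[\delta/2,\delta]$. The minimizer of $f_\varepsilon$ on $\{z+su\ge0\}$ is $v^0=(a_0,z_0):=(a,-sa)$, and $z_0\le-\varepsilon a^2$.

Let $a_1:=a/2$, and let $a_2,a_3,\dots$ run periodically through $6\gamma,3\gamma,-6\gamma,-3\gamma$. Define

$$z_{r+1}:=z_r+\tfrac54\varepsilon|a_r|\,|a_{r+1}-a_r|,\qquad v^r:=(a_r,z_r),\qquad N:=2+\Big\lfloor\frac{a^2}{1088\gamma^2}\Big\rfloor.$$

Since $\gamma\le a/40$, we have $N\ge3$. We also have $N\ge\delta^2/(5000\gamma^2)$.

Direct substitution gives $z_1\le-\frac38\varepsilon a^2$ and $z_2\le-\frac1{16}\varepsilon a^2$. Each later increment is at most $34\varepsilon\gamma^2$. Hence $z_r\le-\varepsilon a^2/32$ for all $r\le N$.

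Define $\tau_r$ by (3.3) with $\eta=\varepsilon$. Then $\tau_0=-z-su$ and $|s_r|<\frac54\varepsilon|a_r|$, so $\tau_r(v^{r+1})<0$. Put

$$\ell_{-1}:=-z-u,\qquad \ell_r:=\operatorname{sgn}(a_r)(u-a_r)-(z-z_r)+2\gamma\quad(r\ge0).$$

We have $\ell_{-1}(v^0)<0$, $\ell_{-1}(v^1)<0$ and $\ell_r(v^r)=2\gamma$. For $j\in\{r+1,r+2\}$, we have $\operatorname{sgn}(a_r)(a_j-a_r)\le-3\gamma$, so $\ell_r(v^j)<0$. Thus (3.1) holds. Take the SICP given by Lemma 3.1, and let $T^0:=\{t_{-1}\}$.

The point $(u,z)=(0,0)$ is feasible. Indeed, $\ell_{-1}$ and $\tau_0$ vanish there, and $\ell_r(0,0)=z_r-|a_r|+2\gamma<0$ for $r\ge0$. For $r\ge1$, we have $\tau_r(0,0)\le z_r+\frac54\varepsilon a_r^2$. This is at most $-\varepsilon a^2/16$ for $r=1$, and at most $-\varepsilon a^2/32+45\varepsilon\gamma^2<0$ for $r\ge2$.

All these affine functions are 2-Lipschitz and have coefficient $-1$ in $z$. Hence $g\le-1$ at $(u,z)=(0,1)$. The constraints $\ell_{-1},\ell_2\le0$ imply $z\ge|u|-1$. Consequently, a solution exists and has $|u|\le4/3$ and $|z|\le1$.

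For $i<k$, the gradient of $f_{\varepsilon_i}$ at $(0,0)$ is $(\varepsilon_i-\varepsilon,1)$. It lies in the cone generated by $(s,1)$ and $(1,1)$, so the feasible point $(0,0)$ solves $\mathrm{CP}(\varepsilon_i,T^0)$. Thus the first $k$ outer iterations stop at once, and Lemma 3.1 ii) applies to outer iteration $k$. □

Let $\mathcal P_n(C)$ be the class of SICPs in $n$ variables that satisfy the following conditions: $f(x)=c^\top x$ with $1\le\|c\|\le2$; Assumption A holds with $L=2$ and $\sigma=1/2$; and $\hat x$ and some solution have norm at most $64$.

**Corollary 3.5.** *Let $C$ not be a half-space, and let $n\ge2$, $M=0$, $\varepsilon_k=\theta_1^k$ and $\gamma_k=\theta_2^k$ with $\theta_1,\theta_2\in(0,1)$. Consider the largest number of subproblems in outer iterations $0,\dots,k$, over all problems in $\mathcal P_n(C)$, all initial sets and all runs. As $k\to\infty$, this number is*

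$$\Theta\Big(\frac1{\varepsilon_k\gamma_k}\Big)\ \text{ with the most violated rule},\qquad \Theta\Big(\frac1{\varepsilon_k\gamma_k}+\frac1{\gamma_k^2}\Big)\ \text{ without it}.$$

*The constants depend only on $\theta_1$ and $\theta_2$.*

*Proof.* Since $f_1\ge-2$, Proposition 2.1 bounds outer iteration $0$ by a constant. Summing Theorem 2.2 over the other outer iterations gives the upper bounds. Theorems 3.3 and 3.4 give the lower bounds for $n=2$. For $n>2$, add variables that appear in neither $f$ nor the constraints. The regularization keeps them at zero. □

## 4 Upper bounds for two variables

We again consider a single inner loop, now with $\varepsilon,\gamma\le1/2$. In Theorems 4.1 and 4.2, the constants depend only on $L,\sigma,D$.

**Assumption B.** Assumption A holds, $n=2$, $f(x)=c^\top x$, the most violated rule is used, and $\|\nabla f_\varepsilon(v^0)\|\ge1/2$.

Since $\|\nabla f_\varepsilon(x)\|^2=\|c\|^2+2\varepsilon f_\varepsilon(x)$ and $f_\varepsilon(v^r)$ increases, we have $\|\nabla f_\varepsilon(v^r)\|\ge1/2$ for all $r$.

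Let $\ell_r$ be an affine minorant of $g_{t_r}$ that is exact at $v^r$. Then $\|\nabla\ell_r\|\le L$, and the most violated rule gives

$$\ell_j(v^i)\le h_i\qquad\text{for all } i,j. \tag{4.1}$$

The *gain* of a group of consecutive steps is the resulting increase of $f_\varepsilon$.

### 4.1 Delayed deletion

**Theorem 4.1.** *Under Assumption B, for any cone $C$, the number of steps is*

$$O\Big(\frac{(M+2)4^{-M}}{\varepsilon\gamma}+(M+2)^3\log\frac1\gamma\Big).$$

*Proof.* Consider $2K-1$ consecutive steps in a phase of scale $h$. Let $v^r$ be their first iterate and $P$ their gain. We claim that

$$P\ge\min\Big\{\frac h{16LK^2},\ \frac{4^K\varepsilon h^2}{128L^2}\Big\}. \tag{4.2}$$

Suppose that $P\le h/(16LK^2)$. For the iterates of the group, (2.1) and the Cauchy–Schwarz inequality give $\frac12\varepsilon\|v^j-v^r\|^2\le2KP$. Since $f_\varepsilon$ is quadratic,

$$|\nabla f_\varepsilon(v^r)^\top(v^j-v^r)|=\big|f_\varepsilon(v^j)-f_\varepsilon(v^r)-\tfrac12\varepsilon\|v^j-v^r\|^2\big|\le2KP.$$

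Hence these iterates lie within distance $4KP$ of one line.

Parametrize the line by arc length. Let $\xi_j$ be the coordinate of the projection of $v^j$, let $\bar\ell_i$ be the restriction of $\ell_i$ to the line, and let $\alpha_i$ be its slope. Put $\delta:=4LKP\le h/(4K)$ and $H_i:=h_i-2\delta\ge h/2$. By (2.2) and (4.1), within the group we have

$$\bar\ell_i(\xi_i)\ge h_i-\delta,\qquad \bar\ell_j(\xi_i)\le h_i+\delta,\qquad \bar\ell_i(\xi_j)\le\delta\quad(i<j\le i+K).$$

Thus $\alpha_i(\xi_i-\xi_j)\ge H_i$ for $i<j\le i+K$. In particular, $\alpha_i\ne0$ and $d_i\ge H_i/|\alpha_i|$.

At least $K$ of the $2K-1$ slopes have the same sign, and we may orient the line so that they are positive. Let $i_1<\dots<i_K$ be the first $K$ such steps. At most $K-1$ slopes are negative, so consecutive members $i<j$ of this list satisfy $j\le i+K$. For such a pair,

$$h_i+\delta\ge\bar\ell_j(\xi_j)+\alpha_j(\xi_i-\xi_j)\ge h_j-\delta+\alpha_jH_i/\alpha_i.$$

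It follows that $H_j/H_i+\alpha_j/\alpha_i\le1+2\delta/H_i\le1+1/K$. The inequality of arithmetic and geometric means gives $H_j\alpha_j\le\frac14(1+1/K)^2H_i\alpha_i$.

Multiplying these inequalities and using $(1+1/K)^{2K}<8$, we obtain

$$d_{i_1}d_{i_K}\ge\frac{H_{i_1}\alpha_{i_1}}{H_{i_K}\alpha_{i_K}}\cdot\frac{H_{i_K}^2}{\alpha_{i_1}^2}\ge\frac{4^{K-1}}8\cdot\frac{h^2}{4L^2}.$$

By (2.1), $P\ge\frac12\varepsilon(d_{i_1}^2+d_{i_K}^2)\ge\varepsilon d_{i_1}d_{i_K}$. This proves (4.2).

By (2.3) and (4.2), the phase has at most

$$2K\Big(1+32\kappa LK^2+\frac{256\kappa L^2\,4^{-K}}{\varepsilon h}\Big)$$

steps. Summing over the $O(\log(1/\gamma))$ phases completes the proof. □

With $k=0$, the problem in Theorem 3.3 satisfies Assumption B with $L=2$, $\sigma=1/2$ and $D=2$. For these constants and any cone other than a half-space, the worst case of an inner loop is therefore

$$\Theta\Big(\frac{(M+2)4^{-M}}{\varepsilon\gamma}\Big)\qquad\text{whenever } \varepsilon,\gamma\le\tfrac14\ \text{ and }\ (M+2)^24^M\varepsilon\gamma\log\tfrac1\gamma\le2^{-19}.$$

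To guarantee a number of steps polylogarithmic in $1/(\varepsilon\gamma)$, a delay of $M=\lceil\frac12\log(1/(\varepsilon\gamma))\rceil$ is sufficient. A delay of $M\ge\frac12\log(1/(\varepsilon\gamma))-O(\log\log(1/(\varepsilon\gamma)))$ is necessary.

### 4.2 Half-spaces and scalarization

**Theorem 4.2.** *Let Assumption B hold, let $C$ be a half-space, and let $M=0$. Then the number of steps is $O(\log^3(1/(\varepsilon\gamma)))$.*

*Proof.* Every $g_t$ is now affine, and $\ell_r=g_{t_r}$. For $r\ge1$, all constraints in $E^r$ are active at $v^r$. Since $f_\varepsilon$ is quadratic, (2.1) gives

$$0\le\nabla f_\varepsilon(v^{r+1})^\top(v^{r+1}-v^r)\le2\big(f_\varepsilon(v^{r+1})-f_\varepsilon(v^r)\big). \tag{4.3}$$

Consider a group of consecutive steps $r\ge1$ in a phase of scale $h$, with gain $P<h/(8L)$. By (2.1), all their lengths lie in $[h/L,\bar d\,]$, where $\bar d:=\sqrt{h/(L\varepsilon)}$. Put

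$$B:=1+\max\{0,\log(L\bar d/h)\}=O(\log(1/(\varepsilon\gamma))).$$

We show that the group has at most $B^2$ steps.

*Each step follows a constraint line.* If $E^{r+1}=\{t_r\}$, then $\nabla f_\varepsilon(v^{r+1})=-\mu\nabla\ell_r$ with $\mu\ge1/(2L)$. By (4.3), the gain of this step is at least $\mu h_r/2\ge h/(4L)$, which is excluded.

Hence some $t\in E^r\cap E^{r+1}$ is active at both $v^r$ and $v^{r+1}$. By the Slater condition, $g_t$ is not constant, so its zero set is the line $\Lambda_r$ through these two points. If step $r-1$ also belongs to the group, then $t=t_{r-1}$ or $t\in E^{r-1}\cap E^r$. Thus $\Lambda_r$ is either $\{\ell_{r-1}=0\}$ or $\Lambda_{r-1}$. Divide the group into maximal *segments* of consecutive steps along the same line.

*A segment has at most $B$ steps.* Since $\ell_i(v^i)>0=\ell_i(v^{i+1})\ge\ell_i(v^{i+2})$, the iterates of a segment move in one direction along its line. Put $\alpha_i:=h_i/d_i\le L$. For consecutive steps of a segment, (4.1) gives

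$$h_{i+1}+\alpha_{i+1}d_i=\ell_{i+1}(v^i)\le h_i.$$

Therefore $h_{i+1}\alpha_{i+1}\le h_i\alpha_i/4$. These products lie in $[h^2/\bar d,\ L^2\bar d\,]$, and the claim follows.

*There are at most $B$ segments.* Let a segment other than the first lead from $v^{j+1}$ to $v^l$. Its line is $\{\ell_j=0\}$. Put

$$p:=v^{j+1}-v^j,\qquad q:=v^l-v^{j+1},\qquad w:=\nabla f_\varepsilon(v^{j+1}).$$

We have $w^\top p\ge0$ by (4.3). We also have $w^\top q\ge0$, because $q$ is a positive multiple of $v^{j+2}-v^{j+1}$. Convexity and (4.3) give $w^\top p+4w^\top q\le4P$.

Suppose that $\|q\|>\|p\|/2$. Let $w_\parallel$ and $w_\perp$ be the coordinates of $w$ along and perpendicular to $q$. The coordinate of $p$ perpendicular to $q$ has absolute value $h_j/\|\nabla\ell_j\|\ge h/L$. Also, $|w_\parallel|\,\|p\|\le2w^\top q$. Consequently,

$$|w_\parallel|\le\frac Lh\,2w^\top q,\qquad |w_\perp|\le\frac Lh\,(w^\top p+2w^\top q).$$

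This gives $\|w\|\le4LP/h<1/2$, a contradiction. Hence $\|q\|\le\|p\|/2$. The length of the last step therefore at least halves from each segment to the next, and there are at most $B$ segments.

We have shown that any $\lfloor B^2\rfloor+1$ consecutive steps $r\ge1$ of the phase gain at least $h/(8L)$. By (2.3), the phase has $O(B^2)$ steps. There are $O(\log(1/\gamma))$ phases. □

Let $S:=\{s\in\mathbb R^m\mid s^\top e=1,\ s^\top w\ge0\text{ for all }w\in C\}$. This set is compact, and $\lambda(w)=\max_{s\in S}(-s^\top w)$. The scalarization of (1.1) has the cone $\mathbb R_+$, the interior element $1$, and the constraints

$$s^\top(A(t)^\top x-b(t))\ge0\qquad\text{for all }(s,t)\in S\times T.$$

It has the same function $g$, and it satisfies Assumption A with the same constants.

**Corollary 4.3.** *Let $n=2$, $M=0$, $\varepsilon_k=\theta_1^k$ and $\gamma_k=\theta_2^k$ with $\theta_1,\theta_2\in(0,1)$, and use the most violated rule. Over $\mathcal P_2(C)$, the worst-case number of subproblems in outer iterations $0,\dots,k$ is $O(k^4)$ if $C$ is a half-space, and $\Theta((\theta_1\theta_2)^{-k})$ otherwise. For every $C$, it is $O(k^4)$ if the problem is first scalarized.*

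*Proof.* The exponential estimate is Corollary 3.5. For a half-space, (2.4) shows that $f_{\varepsilon_k}(v^0)$ is bounded below uniformly over the class. Since $\|c\|\ge1$, Assumption B holds with a uniform $D$ for all $k\ge k_0$, where $k_0$ depends only on $\theta_1$ and $\theta_2$. Theorem 4.2 then gives $O(k^3)$ steps in outer iteration $k$. The earlier outer iterations are bounded by Proposition 2.1 and Theorem 2.2. Finally, scalarization maps $\mathcal P_2(C)$ into $\mathcal P_2(\mathbb R_+)$. □

## 5 Concluding remarks

For every cone other than a half-space, the dimension-free upper bounds for the regularized explicit exchange method are attained with two variables. For the choice $\varepsilon_k=\gamma_k=2^{-k}$ used in the experiments of [11], the worst case is $\Theta(4^k)$ subproblems. In two variables, scalarization with the most violated rule needs only $O(k^4)$. The cause is the deletion rule: a conic constraint can carry the whole multiplier on a facet other than the one for which it was selected. A fixed delay in deletion changes only the constant in the bound.

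These are worst-case statements, and they do not conflict with the small iteration counts observed in [11]. Our hard problems depend on the target accuracy, and their data vary rapidly in $t$. We do not know whether a single problem attains the bounds for all $k$, or whether they persist for polynomial data of bounded degree.

## References

[1] M. D. Canon and C. D. Cullum. A tight upper bound on the rate of convergence of the Frank–Wolfe algorithm. *SIAM Journal on Control*, 6:509–516, 1968.

[2] M. Cerulli, A. Oustry, C. D'Ambrosio, and L. Liberti. Convergent algorithms for a class of convex semi-infinite programs. *SIAM Journal on Optimization*, 32:2493–2526, 2022.

[3] A. Eftekhari and A. Thompson. Sparse inverse problems over measures: Equivalence of the conditional gradient and exchange methods. *SIAM Journal on Optimization*, 29:1329–1349, 2019.

[4] J. Halbey, D. Deza, M. Zimmer, C. Roux, B. Stellato, and S. Pokutta. Lower bounds for Frank–Wolfe on strongly convex sets. arXiv:2602.04378, 2026.

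[5] Y. Haugazeau. *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes.* Thesis, Université de Paris, 1968.

[6] M. Jaggi. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. In *Proceedings of the 30th International Conference on Machine Learning*, 427–435, 2013.

[7] K. C. Kiwiel. An aggregate subgradient method for nonsmooth convex minimization. *Mathematical Programming*, 27:320–341, 1983.

[8] L. Marshall, P. Shah, and S. S. Dey. Accelerating column generation in highly degenerate integer programming problems with template pricing. arXiv:2604.12070, 2026.

[9] S. Mehrotra and D. Papp. A cutting surface algorithm for semi-infinite convex programming with an application to moment robust optimization. *SIAM Journal on Optimization*, 24:1670–1697, 2014.

[10] Yu. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer Academic Publishers, 2004.

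[11] T. Okuno, S. Hayashi, and M. Fukushima. A regularized explicit exchange method for semi-infinite programs with an infinite number of conic constraints. *SIAM Journal on Optimization*, 22:1009–1028, 2012. Our numbering follows Technical Report 2011-013, Kyoto University.

[12] A. Oustry and M. Cerulli. Convex semi-infinite programming algorithms with inexact separation oracles. *Optimization Letters*, 19:437–462, 2025.

[13] T. Radzik. Newton's method for fractional combinatorial optimization. In *Proceedings of the 33rd IEEE Symposium on Foundations of Computer Science*, 659–669, 1992.
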